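# The Price of Determinism in Aggregating Binary Weak Labelers With a Known Output Distribution Is 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a deterministic rule can combine dependent weak labelers when their error rates and the distribution of their outputs are known. The best randomized rule solves a linear program, and the standard way of making a rule deterministic can double its error. For two classes, we show that the right factor is 3/2. We give a rounding that loses at most this factor, and instances on which every deterministic rule loses a factor arbitrarily close to it. When the output distribution is listed explicitly, the resulting algorithm runs in polynomial time, and approximating the best deterministic guarantee within any smaller constant factor is NP-hard. With more classes and known class frequencies, the factor is exactly 8/5 for three classes, never exceeds 5/3, and tends to 5/3 as the number of classes grows.

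## 1 INTRODUCTION

Hand-labeled examples are often the most expensive ingredient of a classifier. *Weak supervision* replaces most of them with the votes of imperfect classifiers, called *labelers* (Ratner et al., 2016). Labelers tend to share their mistakes, so guarantees that rely on independent errors can be misleading.

Mazzetto et al. (2021a) gave guarantees that allow arbitrary dependence. In their most informative model, labeled data supplies the error rate of each labeler, and unlabeled data supplies the joint distribution of the outputs. They seek a deterministic function of the outputs that has low error on every target consistent with this information, and they search among majority votes of subsets of the labelers.

In this paper, we ask how far such guarantees can be improved when every deterministic function is allowed. Their analysis suggests a benchmark. In their impossibility result for error rates alone (their Proposition 3), the target is chosen first and the function second. In their algorithms, the order is reversed. The first order gives the value attainable by a randomized rule. We determine the largest possible ratio between the two orders when the output distribution is known.

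The following example shows the difficulty. A randomized rule is certain and correct on 80% of a collection of images. On the rest, it gives probability 0.51 to the wrong label. Its error is 10.2%, but its most likely label has error 20%. Sampling one label for each pattern of outputs does not solve the problem. The guarantee must cover all consistent targets, including those that disagree with the sampled labels.

**Contributions.**

Our main observation is that one known error rate, together with unlabeled data, tells us in which direction to move the rounding threshold. One of the thresholds 1/3 and 2/3 is always good, and we can identify it without further labels.

We obtain the following results:

1. Majority votes of subsets are not within any factor of the best deterministic rule, even with four labelers (Section 3).

2. For two classes, every randomized rule can be rounded so that its error grows by a factor of at most 3/2, simultaneously on all consistent targets (Section 4.1).

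3. When class frequencies are known, the same holds with factor 8/5 for three classes and 5/3 for any number of classes (Section 4.2).

4. For two classes, the resulting bound is tight as the number of labelers grows, for every common error rate below 1/2 and every positive value of the benchmark (Section 5.1).

5. The factors 8/5 and 5/3 are also tight, the latter as the number of classes grows. Unless P = NP, polynomial-time algorithms cannot improve any of the three factors, even when compared only with the best *deterministic* rule (Section 5.2).

## 2 RELATED WORK

Worst-case aggregation and the derandomization of classifiers have mostly been studied separately.

Balsubramani and Freund (2015) solved the binary aggregation game for randomized predictions, given unlabeled data and bounds on the accuracies. Their optimal rule is a clipped weighted vote. Later adversarial methods for weak supervision also work with soft predictions (Arachie and Huang, 2019; Mazzetto et al., 2021b; An and Dasgupta, 2024). We take the randomized optimum as given and study the deterministic rules required by Mazzetto et al. (2021a).

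The standard derandomization outputs the most likely label. Its error is at most twice that of the randomized rule (see Germain et al., 2015), and this factor is tight (Theisen et al., 2023). Second-order bounds refine the analysis of the same vote (Germain et al., 2015; Masegosa et al., 2020). To our knowledge, 2 was the best general factor available in our setting. We improve it by changing the rule. Cotter et al. (2019) derandomize by hashing, which approximately preserves a fixed finite collection of metrics. Our guarantees must hold over a polytope of targets that may have exponentially many vertices.

Constant-factor guarantees are also known when only low-order marginals are given. Eban et al. (2014) obtain a factor of 2 for tree-structured marginals. Razaviyayn et al. (2015) give a deterministic rule within a factor of 4 of the randomized optimum. Our rounding uses the output distribution, which those works do not assume to be known.

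Our problem also resembles the closest string problem, which has an approximation scheme when the strings are listed explicitly (Li et al., 2002). Here the targets are described by constraints, and we show that no such scheme exists unless P = NP.

Our proofs use several existing ideas. Rounding all points with shared randomness is familiar from metric labeling (Kleinberg and Tardos, 2002). Spreading a vector over many small coefficients is the idea of Kashin representations (Lyubarskii and Vershynin, 2010), which we implement with the fourth moment method (Berger, 1997). Encoding Label Cover assignments by Rademacher sums follows hardness proofs for norm maximization (Guruswami et al., 2016).

## 3 PRELIMINARIES

**Problem definition:** There are $n$ labelers and $K$ classes. Unless stated otherwise, $K=2$ and the classes are $0$ and $1$. We write $o=(o_1,\dots,o_n)$ for the outputs of the labelers and $y$ for the true class. An *instance* consists of a distribution $\mathcal Q$ of $o$ and error rates $\epsilon_1,\dots,\epsilon_n$.

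A joint distribution $P$ of $(o,y)$ is a *consistent target* if $o\sim\mathcal Q$ and $P(o_i\ne y)=\epsilon_i$ for all $i$. Let $\mathcal P$ be the set of consistent targets, which we assume is nonempty. This is the information model of Section 4.2 of Mazzetto et al. (2021a). Every $P\in\mathcal P$ arises from a classification of some domain, for example the domain of pairs $(o,y)$.

A *randomized rule* $g$ maps each $o$ to a distribution over the classes. Let $\mathcal F$ be the set of deterministic rules, and let $\mathrm{err}_P(g)$ be the probability that $g$ errs under $P$. We compare

$$\mathrm{Det}=\min_{f\in\mathcal F}\ \max_{P\in\mathcal P}\ \mathrm{err}_P(f)$$

with

$$\mathrm{Rand}=\max_{P\in\mathcal P}\ \min_{f\in\mathcal F}\ \mathrm{err}_P(f)=\min_{g}\ \max_{P\in\mathcal P}\ \mathrm{err}_P(g).$$

The last equality is the minimax theorem. Clearly $\mathrm{Rand}\le\mathrm{Det}\le\min_i\epsilon_i$.

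In statements about running time, all data are rational and $\mathcal Q$ is an explicit list of output vectors and probabilities, such as the empirical distribution of an unlabeled sample. Rules are tables over this list. Then $\mathcal P$ is a polytope with a description of polynomial size. Linear programming computes both the worst-case error of a given rule and an optimal randomized rule.

**Subset majorities vs. general rules:** A guarantee relative to $\mathrm{Det}$ requires rules other than majority votes of subsets.

**Proposition 1.** *There is an instance with four labelers, each of error rate $2/5$, such that $\mathrm{Det}=0$ and the majority vote of every subset of odd size has worst-case error at least $1/5$.*

*Proof.* See Section 7. □

## 4 METHODS

We start from an arbitrary randomized rule and round it with a bias. We bound the effect of the bias by a term that is the same for all consistent targets. This term can therefore be computed in advance and used to select the bias.

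### 4.1 Two Classes

Fix a randomized rule $g$, and let $\gamma(o)$ be the probability that it disagrees with the first labeler on input $o$. Define

$$f_\theta(o)=\begin{cases}1-o_1&\text{if }\gamma(o)>\theta,\\ o_1&\text{otherwise,}\end{cases}\qquad\qquad h(\gamma)=\begin{cases}3\gamma&\text{if }\gamma\le 1/3,\\ |3\gamma-2|&\text{otherwise.}\end{cases}$$

The standard rounding is $f_{1/2}$. The quantity $\bar h=\mathbb E_{o\sim\mathcal Q}\,h(\gamma(o))$ does not involve the true labels.

**Proposition 2.** *Let $f=f_{2/3}$ if $\bar h\ge\epsilon_1$, and let $f=f_{1/3}$ otherwise. For every $P$ with $o\sim\mathcal Q$ and $P(o_1\ne y)=\epsilon_1$,*

$$\mathrm{err}_P(f)\le\frac32\,\mathrm{err}_P(g)-\frac12\,|\bar h-\epsilon_1|.$$

*Proof.* See Section 7. □

This compares the actual errors of the two rules on each target. The first labeler need not be accurate. It can be a constant, in which case $\epsilon_1$ is a class frequency. The proposition therefore applies to any stochastic binary classifier, given the input distribution and the class balance.

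The rounding also tolerates estimation error. Suppose that $\bar h-\epsilon_1$ is known within $\eta$. We can then pick the wrong threshold only if $|\bar h-\epsilon_1|\le\eta$, and inequality (2) in the proof bounds the error by $\frac32\mathrm{err}_P(g)+\eta/2$.

**Proposition 3.** *Every instance with two classes satisfies*

$$\mathrm{Det}\le\min\Big\{\min_i\epsilon_i,\ \frac32\,\mathrm{Rand}\Big\},$$

*and a deterministic rule meeting this bound can be found in polynomial time.*

*Proof.* Apply Proposition 2 to an optimal randomized rule. Return the result or the most accurate labeler, whichever has the smaller worst-case error. □

### 4.2 More Classes

With three classes, error rates alone do not suffice. A single labeler that always outputs class 3 and is always wrong gives $\mathrm{Rand}=1/2$ and $\mathrm{Det}=1$. We therefore assume that the class frequencies are known. Equivalently, the $K$ constant labelers belong to the instance.

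The bias is now a set $T$ of favored classes. For integers $a>b>0$, define

$$f_T(o)=\arg\max_{k}\ \big\{a\,g_k(o)+b\,\mathbf 1[k\in T]\big\},\tag{1}$$

with ties broken in any fixed way. We use $(a,b)=(8,3)$ for three classes and $(a,b)=(5,2)$ in general.

**Proposition 4.** *Given $\mathcal Q$, the class frequencies and a randomized rule $g$, one can find in polynomial time a rule $f_T$ of the form (1) such that*

$$\mathrm{err}_P(f_T)\le\frac53\,\mathrm{err}_P(g)$$

*for every $P$ with this output distribution and these class frequencies. For $K=3$, the factor can be taken to be $8/5$.*

*Proof.* See Section 7. □

In particular, with known class frequencies, $\mathrm{Det}\le\frac53\mathrm{Rand}$ for every $K$, and $\mathrm{Det}\le\frac85\mathrm{Rand}$ for $K=3$.

## 5 LOWER BOUNDS

We now show that these factors cannot be reduced. The lower bounds apply to all deterministic rules, however they are obtained.

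### 5.1 A Tight Family of Instances

**Proposition 5.** *Let $0<r\le\epsilon<1/2$, and let $n\ge 2/(1-2\epsilon)$ be even. There is an instance with two classes and $n$ labelers, each of error rate $\epsilon$, such that*

$$\mathrm{Rand}=r\qquad\text{and}\qquad\mathrm{Det}\ge\min\Big\{\epsilon,\ \frac32 r\Big\}-\frac rn .$$

*Proof.* See Section 7. □

Thus the whole bound of Proposition 3 is tight as $n$ grows. This also tells us when a deterministic improvement over the best labeler is assured. If a randomized rule can guarantee to remove more than a third of that labeler's error, some deterministic rule improves on the labeler too. At exactly one third, the best deterministic improvement can be arbitrarily small.

### 5.2 More Classes and Efficient Algorithms

Proposition 5 leaves open the possibility that an efficient algorithm comes close to $\mathrm{Det}$ on every instance. To rule this out, we first show that error rates can express very general constraints on the target.

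Let $\Delta_K$ be the set of distributions over the classes $1,\dots,K$. Consider a set $\mathcal Y\subseteq(\Delta_K)^N$ of soft labelings of $N$ equally weighted points. A rule $g\in(\Delta_K)^N$ has error $\frac1N\sum_x(1-\langle g_x,y_x\rangle)$ on $y\in\mathcal Y$. Let $\mathrm{Rand}(\mathcal Y)$ and $\mathrm{Det}(\mathcal Y)$ be the smallest worst-case errors of randomized and deterministic rules.

**Proposition 6.** *Let $N\ge4$, and let $\mathcal Y$ be nonempty, with $\sum_x y_x$ the same for all $y\in\mathcal Y$. Suppose that $\mathcal Y$ is the projection of a system of linear equations and inequalities with integer data, whose extra variables range over $[-1,1]$. Then there is an instance with $K$ classes, containing the constant labelers, whose values $\mathrm{Rand}$ and $\mathrm{Det}$ are within $14\sqrt{K/N}$ of $\mathrm{Rand}(\mathcal Y)$ and $\mathrm{Det}(\mathcal Y)$. It can be built in time polynomial in the size of the system, with numbers written in unary.*

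*Proof.* See Section 7. □

Define

$$c_K=\frac{\lfloor K^2/4\rfloor}{\binom K2},\qquad\qquad \rho_K=\frac{2+c_K}{1+c_K}.$$

Then $\rho_2=3/2$, $\rho_3=8/5$, and $\rho_K\to5/3$ as $K\to\infty$.

**Proposition 7.** *Fix $K\ge2$ and $0<\delta<1/2$, and consider instances with $K$ classes that contain the constant labelers.*

*(a) Some instance has $\mathrm{Det}>(\rho_K-\delta)\,\mathrm{Rand}$.*

*(b) It is NP-hard to approximate $\mathrm{Det}$ within a factor of $\rho_K-\delta$. Unless P = NP, no polynomial-time algorithm always returns a deterministic rule with worst-case error at most $(\rho_K-\delta)\,\mathrm{Det}$.*

*Proof.* See Section 7. □

## 6 CONCLUSION

Given the error rates and the output distribution of binary labelers, the supremum of the ratio between the best deterministic and randomized guarantees is 3/2. Unless P = NP, this is also the best constant factor within which a polynomial-time algorithm can approach the best deterministic guarantee. A choice between two thresholds attains it. With known class frequencies, both questions have the answer 8/5 for three classes. For each fixed $K\ge4$, we have only located the answers between $\rho_K$ and $5/3$.

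# Supplementary Materials: Appendix

## 7 MISSING PROOFS

*Proof.* **(Proposition 1)** Write the classes as $\pm1$, and let $y$ be uniform. Independently of $y$, let the set of wrong labelers be $\{1\}$ with probability $2/5$, and each of $\{2,3\}$, $\{2,4\}$, $\{3,4\}$ with probability $1/5$. This defines $\mathcal Q$, and every error rate is $2/5$. On this target, a majority of three has error $1/5$ if it includes labeler 1, and $3/5$ otherwise.

Let $u=2o_1+o_2+o_3+o_4$. On this target $u=y$, so $|u|=1$ on the support of $\mathcal Q$. Every consistent target has $\mathbb E[yo_i]=1/5$ for all $i$, hence $\mathbb E[yu]=1$, hence $y=u$ almost surely. The rule $\mathrm{sign}(u)$ therefore has worst-case error $0$. □

*Proof.* **(Proposition 2)** Fix $(o,y)$, and write $\gamma=\gamma(o)$ and $e=\mathbf 1[o_1\ne y]$. The probability that $g$ errs is $L=\gamma$ if $e=0$, and $L=1-\gamma$ if $e=1$. Let $D_\theta=2\cdot\mathbf 1[f_\theta(o)\ne y]-3L$. There are six cases.

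| range of $\gamma$ | $e$ | $D_{2/3}$ | $D_{1/3}$ | $e-h(\gamma)$ |
|---|---|---|---|---|
| $[0,1/3]$ | 0 | $-3\gamma$ | $-3\gamma$ | $-3\gamma$ |
| $[0,1/3]$ | 1 | $3\gamma-1$ | $3\gamma-1$ | $1-3\gamma$ |
| $(1/3,2/3]$ | 0 | $-3\gamma$ | $2-3\gamma$ | $3\gamma-2$ |
| $(1/3,2/3]$ | 1 | $3\gamma-1$ | $3\gamma-3$ | $3\gamma-1$ |
| $(2/3,1]$ | 0 | $2-3\gamma$ | $2-3\gamma$ | $2-3\gamma$ |
| $(2/3,1]$ | 1 | $3\gamma-3$ | $3\gamma-3$ | $3-3\gamma$ |

In every row, $D_{2/3}\le e-h(\gamma)$ and $D_{1/3}\le h(\gamma)-e$. Taking expectations gives

$$\mathrm{err}_P(f_{2/3})\le\frac32\mathrm{err}_P(g)+\frac{\epsilon_1-\bar h}2,\qquad \mathrm{err}_P(f_{1/3})\le\frac32\mathrm{err}_P(g)-\frac{\epsilon_1-\bar h}2.\tag{2}$$

For the selected threshold, the last term equals $-|\bar h-\epsilon_1|/2$. □

*Proof.* **(Proposition 4)** Fix $o$. Let $p_k=a\,g_k(o)$ and $s_k=p_k+b\,\mathbf 1[k\in T]$. Let $s_{(1)}\ge s_{(2)}$ be the two largest scores, and define

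$$X_T(o)=\max\{s_{(1)}-a,\ s_{(2)}-b\}.$$

If $y=f_T(o)$ then $s_y=s_{(1)}$, and otherwise $s_y\le s_{(2)}$. In both cases,

$$(a-b)\,\mathbf 1[f_T(o)\ne y]+s_y\le a+X_T(o).$$

Let $\pi(T)$ be the total frequency of the classes in $T$. Taking expectations gives

$$(a-b)\,\mathrm{err}_P(f_T)\le a\,\mathrm{err}_P(g)+\big(\mathbb E_{\mathcal Q}X_T-b\,\pi(T)\big).$$

The term in parentheses does not depend on $P$. If it is nonpositive, then $f_T$ achieves the factor $a/(a-b)$. To show that such a $T$ exists, it suffices to give a random $T$ that contains each class with the same probability $\theta$ and satisfies

$$\mathbb E_T\,X_T(o)\le b\,\theta\quad\text{for every }o.\tag{3}$$

Both distributions below are symmetric in the classes, so we may assume that $p_1\ge p_2\ge\cdots$. Both have $b\theta=1$.

*Three classes.* Let $(a,b)=(8,3)$, and let $T$ be a uniformly random singleton. Put $\alpha=p_1-3$, $\beta=p_2-3$ and $\zeta=p_3$. Then $\alpha\ge\beta$, $\zeta\ge0$ and $\alpha+\beta+\zeta=2$. When $T=\{2\}$ or $T=\{3\}$, the two largest scores differ by at most 5, so $X_T=s_{(2)}-3$. Hence

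$$X_{\{1\}}=\max\{\alpha-2,\beta\},\qquad X_{\{2\}}=\min\{\alpha,\beta+3\},\qquad X_{\{3\}}=\mathrm{median}\{\alpha,\beta,\zeta\}\le\max\{\beta,\zeta\}.$$

If $\alpha-\beta\le2$, the sum of the three is at most $\alpha+\beta+\max\{\beta,\zeta\}$. This equals either $2$ or $\alpha+2\beta\le\frac32(\alpha+\beta)\le3$. If $\alpha-\beta>2$, then $\beta<0\le\zeta$, and the sum is at most $(\alpha-2)+(\beta+3)+\zeta=3$. This proves (3).

*Any number of classes.* Let $(a,b)=(5,2)$, and put each class in $T$ independently with probability $1/2$. Let $v_k=s_k-2$, which equals $p_k$ for $k\in T$ and $p_k-2$ otherwise. Then $X_T=\max\{v_{(1)}-3,\ v_{(2)}\}$.

If $p_1\le1$, then $X_T\le1$ always.

If $p_1\ge3$, then $p_k\le2$ for all $k\ge2$, and

$$X_T\le(p_1-3)\,\mathbf 1[1\in T]+\sum_{k\in T,\ k\ge2}p_k.$$

The right side has expectation $(p_1-3)/2+(5-p_1)/2=1$.

If $1<p_1<3$, then $X_T\le\max\{v_{(2)},0\}$. For $t\ge0$, let $m(t)$ be the number of classes $k\ge2$ with $p_k>t$, and let $Z$ be the number of these classes that lie in $T$. We claim that

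$$\Pr(v_{(2)}>t)\le\frac{m(t)}4+\frac14\mathbf 1[t<p_1-2]+\frac12\mathbf 1[t<p_2-2].$$

There are three ranges of $t$.

- If $t\ge p_1-2$, only classes in $T$ can have $v_k>t$. The probability is at most $\frac12\Pr(Z\ge1)+\frac12\Pr(Z\ge2)\le\frac12\mathbb EZ=m(t)/4$.
- If $p_2-2\le t<p_1-2$, the probability is $\Pr(Z\ge1)=1-2^{-m(t)}\le(m(t)+1)/4$.
- If $t<p_2-2$, then $m(t)\ge1$, and the claimed bound is at least 1.

Integrating over $t\ge0$ gives

$$\mathbb E_TX_T\le\frac{5-p_1}4+\frac{(p_1-2)_+}4+\frac{(p_2-2)_+}2.$$

For $p_1\le2$, this is $(5-p_1)/4\le1$. For $p_1>2$, it is at most $\frac34+\frac14$, because $p_2\le5/2$. This proves (3).

*Running time.* For three classes, try the three singletons. In general, decide the membership of the classes in $T$ one at a time by the method of conditional expectations. The required expectations can be computed in polynomial time. Indeed, $X_T(o)$ takes at most $4K$ values, and $X_T(o)\le t$ holds exactly when none of the independent scores exceeds $t+5$ and at most one exceeds $t+2$. □

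*Proof.* **(Proposition 5)** Write the classes as $\pm1$, and group the labelers into $m=n/2\ge2$ pairs. Draw $\sigma\in\{\pm1\}^m$, $s\in\{\pm1\}$ and $J\in\{1,\dots,m\}$ uniformly and independently. We use three output patterns.

- *Tied:* every pair $j$ outputs $(\sigma_j,-\sigma_j)$.
- *Leaning:* the same, except that pair $J$ outputs $(s,s)$.
- *Unanimous:* every labeler outputs $s$.

Let $\omega=2(\epsilon-r)m/(m-1)$. The assumption on $n$ gives $2r+\omega\le2\epsilon m/(m-1)\le1$. Define a target $P_0$ by independently drawing one of four types.

| type | probability | outputs | label under $P_0$ |
|---|---|---|---|
| I | $r$ | tied | independent fair coin |
| II | $r$ | leaning | independent fair coin |
| III | $\omega$ | leaning | $s$ |
| IV | $1-2r-\omega$ | unanimous | $s$ |

This defines $\mathcal Q$. Each labeler has error rate $r+\frac\omega2(1-\frac1m)=\epsilon$.

*The randomized value.* Under $P_0$, every rule errs with probability $1/2$ on types I and II, so $\mathrm{Rand}\ge r$.

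For the reverse inequality, let $u=\frac12\sum_io_i$, which is an integer. Let $g$ predict $\mathrm{sign}(u)$, and toss a fair coin if $u=0$. Its probability of error at $(o,y)$ is at most $(\max\{1,|u|\}-yu)/2$. The expectation of this bound depends only on $\mathcal Q$ and the error rates, and it equals $r$ under $P_0$. Hence $\mathrm{Rand}=r$.

*The deterministic value.* Fix $f\in\mathcal F$, and let $F(\sigma)$ be its prediction on the tied pattern given by $\sigma$. Define $P_f$ by changing the labels of two types.

- On type I, let $y=-F(\sigma)$ with probability $1-1/m$, and let $y$ be a fair coin otherwise.
- On type II, let $y=F(\sigma)$.

Consider the first labeler of pair $j$. The conditional expectation of its output times $y$ is $-(1-\frac1m)\mathbb E[F(\sigma)\sigma_j]$ on type I. On type II, it is

$$\Big(1-\frac1m\Big)\mathbb E[F(\sigma)\sigma_j]+\frac1m\mathbb E[F(\sigma)s]=\Big(1-\frac1m\Big)\mathbb E[F(\sigma)\sigma_j].$$

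The two types have equal probability, so their total contribution is zero, as it is under $P_0$. The same holds for the second labeler of the pair, with signs reversed. Thus $P_f$ is consistent.

On type I, the rule $f$ errs with probability $1-1/n$. Let $\theta$ be the probability that $f(o)\ne s$ on a leaning pattern. Then $f$ errs with probability $\theta$ on type III. Since $F(\sigma)\ne s$ with probability $1/2$, it errs with probability at least $(1/2-\theta)_+$ on type II. Therefore

$$\mathrm{err}_{P_f}(f)\ge r-\frac rn+r\Big(\frac12-\theta\Big)_++\omega\theta\ge r-\frac rn+\frac{\min\{r,\omega\}}2.$$

The claim follows from $\omega/2\ge\epsilon-r$. □

*Proof.* **(Proposition 6)** We record the labels of the $N$ *main* points on auxiliary points of small total weight, and impose the constraints there.

*Step 1: equations.* For each main point $x$ and each $k=2,\dots,K$, let $t_{x,k}=y_x(k)-y_x(1)\in[-1,1]$. There are $p=N(K-1)$ such coordinates. Each $Ky_x(k)$, for $k=1,\dots,K$, is an integer affine function of them, so we can rewrite the system in terms of $t$ with integer data.

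Replace each inequality $\sum_ja_jv_j\le c$ by the equation $\sum_ja_jv_j+A(v'+1)=c$, where $A=|c|+\sum_j|a_j|$ and $v'\in[-1,1]$ is a new variable. The system now consists of equations in variables that range over $[-1,1]$.

*Step 2: spreading the coordinates.* Take a list $\sigma^1,\dots,\sigma^H\in\{\pm1\}^p$ such that the coordinates of a uniformly random member are unbiased and 4-wise independent. Such a list can be built in time polynomial in $p$ (Alon et al., 1986). Orthogonality of the coordinates gives $H\ge p$.

For $c\in\mathbb R^p$ and uniform $i$, the variable $S=\langle\sigma^i,c\rangle$ has $\mathbb ES^2=\|c\|_2^2$ and $\mathbb ES^4\le3\|c\|_2^4$. Hölder's inequality $\mathbb ES^2\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}$ then gives $\mathbb E|S|\ge\|c\|_2/\sqrt3$. With $\Gamma=\lfloor H/\sqrt{3p}\rfloor\ge1$, we obtain

$$\sum_{i=1}^H|\langle\sigma^i,c\rangle|\ge\Gamma\|c\|_1.$$

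The left side is the support function of $\{\sum_i\tau_i\sigma^i:\tau\in[-1,1]^H\}$, and the right side is that of $[-\Gamma,\Gamma]^p$. Hence the first set contains the second. We may therefore add variables $\tau_1,\dots,\tau_H\in[-1,1]$ and the equations

$$\Gamma t=\sum_{i=1}^H\tau_i\sigma^i\tag{4}$$

without changing the projection $\mathcal Y$.

*Step 3: points and constraints.* Let $J$ be the number of variables, let $B_0\ge2$ be an integer bounding the absolute values of all coefficients, and let $B=JB_0$. Each variable $\tau_i$ receives $B$ *plus* points and $B$ *minus* points. Every other variable receives $B_0$ of each kind. These auxiliary points have weight 1, and each main point has weight $B\Gamma$.

The *value* of an auxiliary point $x$ is $y_x(2)-y_x(1)$. We impose three kinds of constraints.

1. The values of any plus point and any minus point of the same variable sum to zero. All plus points of a variable then share a value $v\in[-1,1]$, which we take as the value of the variable. Its minus points have value $-v$.
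2. For each equation $\sum_ja_jv_j=c$, including those in (4), select $|a_j|$ points of variable $j$ whose sign is that of $a_j$. The selected values sum to $c$.
3. For each coordinate $(x,k)$, select the $B$ points of each $\tau_i$ whose sign is $-\sigma^i_{x,k}$. Their values, added to $B\Gamma\,(y_x(k)-y_x(1))$, give zero.

By (4), the third kind says that $y_x(k)-y_x(1)$ equals the value of the variable $t_{x,k}$. Any labeling that satisfies all the constraints therefore restricts to a member of $\mathcal Y$.

Conversely, every member of $\mathcal Y$ extends to such a labeling, using only classes 1 and 2 on the auxiliary points. A plus point and a minus point of the same variable then contribute a total of one unit to each of these two classes. Since $\sum_xy_x$ is constant on $\mathcal Y$, all these extensions have the same class frequencies.

*Step 4: labelers.* Each constraint fixes a sum

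$$\sum_{x\in C}\mathrm{weight}(x)\,\big(y_x(k_x)-y_x(1)\big)$$

over a set $C$ of distinct points. Introduce a labeler that outputs $k_x$ on each $x\in C$ and outputs 1 elsewhere. Divided by the total weight, the sum is the accuracy of this labeler minus the frequency of class 1.

Add the constant labelers, let $\mathcal Q$ be the output distribution induced by the weights, and prescribe the error rates shared by the extensions in Step 3. The consistent labelings then restrict to exactly $\mathcal Y$ on the main points. The labelers of the third kind give distinct outputs to distinct main points, so rules can act arbitrarily on these points.

The auxiliary weight is at most $2BH+2JB_0\le4BH$. The main weight is $NB\Gamma\ge NBH/(2\sqrt{3p})$. The auxiliary points thus carry probability at most $8\sqrt{3p}/N\le14\sqrt{K/N}$. The worst-case error of any rule is within this amount of the worst-case error of its restriction to the main points over $\mathcal Y$. □

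*Proof.* **(Proposition 7)** Both parts use one construction. Let $\mathcal Z\subseteq[-1,1]^M$ be a polytope containing $0$, and put

$$\nu=M\binom K2,\qquad w=\frac M2\Big\lfloor\frac{K^2}4\Big\rfloor=\frac{c_K\,\nu}2.$$

Take a block $U_{ij}$ of $M$ points for each pair of classes $i<j$, and a block $R_i$ of $2w$ points for each class $i$. There are $N=\nu+2Kw$ points in all. Let $\mathcal Y(\mathcal Z)$ consist of the soft labelings with the following properties.

1. On $U_{ij}$, only classes $i$ and $j$ occur, and the vector $(y_x(i)-y_x(j))_{x\in U_{ij}}$ lies in $\mathcal Z$.
2. $\sum_i\sum_{x\in R_i}(1-y_x(i))=w$.
3. Every class has total mass $N/K$.

*Extending a labeling.* We claim that any labeling of the blocks $U_{ij}$ with property 1 extends to a member of $\mathcal Y(\mathcal Z)$ that has $y_x(i)\ge1/2$ on each $R_i$.

Let $e_i$ be the mass of class $i$ on the $U$ blocks minus $M(K-1)/2$, so that $\sum_ie_i=0$. Let $T=\{i:e_i>0\}$. A block with both or neither of its classes in $T$ contributes zero to $\sum_{i\in T}e_i$, and any other block contributes at most $M/2$. Hence

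$$\sum_{i\in T}e_i\le\frac M2\,|T|\,(K-|T|)\le w.$$

Start with label $i$ on all of $R_i$. For each $i\in T$, relabel mass $e_i$ of $R_i$, in such a way that each class $j\notin T$ receives $-e_j$ in total. This gives property 3. Next, in every $R_i$, relabel a further mass $(w-\sum_{j\in T}e_j)/K$ from class $i$ to the cyclically next class. This gives property 2 and preserves property 3. Each $R_i$ has at most $w$ of its mass $2w$ relabeled, so spreading the changes evenly over the block proves the claim. In particular, $\mathcal Y(\mathcal Z)$ is nonempty.

*Part (a).* Let $\mathcal Z=[-1,1]^M$. Consider the rule that tosses a fair coin between $i$ and $j$ on $U_{ij}$ and predicts $i$ on $R_i$. Its error is always $(\nu/2+w)/N$.

Given a deterministic rule, label each point of each $U_{ij}$ with a class in $\{i,j\}$ that the rule does not predict, and extend as above. Class $i$ remains a most likely class on $R_i$, so the rule errs on mass at least $w$ in the $R$ blocks. Therefore

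$$\mathrm{Rand}(\mathcal Y(\mathcal Z))\le\frac{\nu/2+w}N,\qquad\mathrm{Det}(\mathcal Y(\mathcal Z))\ge\frac{\nu+w}N.\tag{5}$$

These two bounds are positive constants independent of $M$, and their ratio is $\rho_K$. Part (a) follows from Proposition 6 with $M$ large.

*Part (b).* We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). For every $\eta>0$, there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. The input is a bipartite graph $(V,E)$ with a relation $C_e\subseteq\Sigma^2$ on each edge. One must distinguish the case in which some assignment $V\to\Sigma$ satisfies every edge from the case in which every assignment satisfies at most $\eta^2|E|$ edges. We take $1/\eta$ to be an integer. By taking disjoint copies, we may assume that $|E|$ exceeds any given constant.

Index the $M$ coordinates by pairs $(e,\sigma)$, where $e\in E$ and $\sigma:\Sigma^2\to\{\pm1\}$. For $z\in[-1,1]^M$, let

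$$\hat z_e(\alpha,\beta)=\mathbb E_\sigma\big[z(e,\sigma)\,\sigma(\alpha,\beta)\big],$$

with $\sigma$ uniform. Bessel's inequality gives $\|\hat z_e\|_2\le1$. Consider the following linear program in variables $\mu,\theta\ge0$:

$$\begin{aligned}\min\ &\sum_{v\in V}\theta_v\\ \text{s.t. }\ &\mu_{e,u}(\alpha)+\mu_{e,v}(\beta)\ge-\hat z_e(\alpha,\beta)&&\text{for }e=(u,v)\in E,\ (\alpha,\beta)\in C_e,\\ &\theta_v\ge\sum_{e\ni v}\mu_{e,v}(\alpha)&&\text{for }v\in V,\ \alpha\in\Sigma.\end{aligned}\tag{6}$$

Let $\mathcal Z$ be the set of $z\in[-1,1]^M$ for which the optimum is at most $\eta|E|$. It contains $0$. We may restrict to $\mu\le1$, because $|\hat z_e(\alpha,\beta)|\le1$, and then to $\theta_v\le|E|$. After rescaling $\theta$, and with separate variables $\mu,\theta$ for each block, $\mathcal Y(\mathcal Z)$ has a description of polynomial unary size of the form required by Proposition 6.

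*Suppose that an assignment $\varphi$ satisfies every edge.* For $e=(u,v)$, let $F(e,\sigma)=\sigma(\varphi(u),\varphi(v))$. Every $z\in\mathcal Z$ satisfies

$$\frac1M\langle F,z\rangle=\frac1{|E|}\sum_{e=(u,v)}\hat z_e(\varphi(u),\varphi(v))\ge-\frac1{|E|}\sum_v\sum_{e\ni v}\mu_{e,v}(\varphi(v))\ge-\eta.$$

On $U_{ij}$, predict $i$ where $F=1$ and $j$ elsewhere. The error on this block is at most $M(1+\eta)/2$. On $R_i$, predict $i$. This rule shows that

$$\mathrm{Det}(\mathcal Y(\mathcal Z))\le\frac{(1+\eta)\nu/2+w}N.\tag{7}$$

*Suppose that every assignment satisfies at most $\eta^2|E|$ edges.* Fix any $z\in[-1,1]^M$. The dual of (6) maximizes $-\sum_e\langle q_e,\hat z_e\rangle$ over nonnegative vectors $q_e$ supported on $C_e$ and $q_v$ on $\Sigma$. For $e=(u,v)$, its constraints are

$$\sum_\beta q_e(\alpha,\beta)\le q_u(\alpha),\qquad\sum_\alpha q_e(\alpha,\beta)\le q_v(\beta),$$

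and it requires $\sum_\alpha q_v(\alpha)\le1$ for every vertex $v$.

Given a feasible dual solution, increase each $q_v$ to a probability distribution, and sample a symbol for each vertex independently. Since $q_u(\alpha)q_v(\beta)\ge q_e(\alpha,\beta)^2$, edge $e$ is satisfied with probability at least $\|q_e\|_2^2$. Hence $\sum_e\|q_e\|_2^2\le\eta^2|E|$. Two applications of Cauchy–Schwarz give

$$-\sum_e\langle q_e,\hat z_e\rangle\le\sum_e\|q_e\|_2\le\eta|E|.$$

By strong duality, $z\in\mathcal Z$. Thus $\mathcal Z$ is the whole cube, and (5) gives $\mathrm{Det}(\mathcal Y(\mathcal Z))\ge(\nu+w)/N$.

The ratio of this bound to (7) is at least $\rho_K/(1+\eta)$, and both bounds are positive constants. Choose $\eta$ small and $|E|$ large, and apply Proposition 6. The values of $\mathrm{Det}$ in the two cases are then separated by a factor greater than $\rho_K-\delta$.

Finally, the worst-case error of a given rule can be computed by linear programming. An algorithm that returns a deterministic rule within a factor $\rho_K-\delta$ of optimal would therefore distinguish the two cases as well. □
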